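\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=1in,right=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Comp}{\mathcal C}
\newcommand{\Rp}{\mathbb R^+}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the stability and the macroscopic limit of kinetic epidemic models with unbounded contact rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kinetic SEIR models describe social contacts through Fokker--Planck operators whose drift depends on the mean of each compartment and on an uncertain tail parameter $\delta\in[-1,1]$. The available uniqueness theorem requires a bounded contact function, treats the means as given, and yields a stability constant that grows exponentially in time. In this work we study the fully nonlinear system. We assume a drift-to-diffusion ratio $\lambda>1$, and initial data with positive mass in each compartment and suitable moment bounds. For every $\delta$ and every contact function of polynomial growth, we prove local existence, uniqueness and weighted $L^1$ stability of mild solutions. For the product contact function and $\delta=\pm1$, solutions are global and, for small relaxation time $\tau$, the stability constant depends neither on time nor on $\tau$. In the same setting we justify the Gamma and inverse Gamma closures, uniformly in time after an initial layer. The error is $O(\tau)$ if $\delta=1$ or $\lambda>2$, and $O(\tau^\eta)$ for every $\eta<\lambda-1$ otherwise.
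\end{abstract}

\tableofcontents

\section{Introduction}

The course of an epidemic depends on how daily contacts are distributed in the population, and not only on their average. Dimarco, Perthame, Toscani and Zanella \cite{DPTZ} described this dependence by coupling a compartmental model with a fast Fokker--Planck dynamics for the number of contacts. Their approach has since been used to design selective containment measures \cite{DTZ,ZM} and to quantify the effect of missing information on the contact structure \cite{FMZ,LMXZ}. In the SEIR model of Franceschi, Medaglia and Zanella \cite{FMZ}, an uncertain parameter $\delta\in[-1,1]$ decides whether the contact distribution has slim or fat tails.

The basic analytical result for this model is \cite[Theorem 2.6]{FMZ}. It states that, if the contact function $\kappa$ is bounded, two solutions satisfy
\begin{equation}\label{eq:old}
\sum_J\|f_J(t)-g_J(t)\|_{L^1}\le e^{Ct}\sum_J\|f_J(0)-g_J(0)\|_{L^1}.
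\end{equation}
This leaves three questions open. First, the contact function used in applications, including those of \cite{FMZ}, is the unbounded product $\kappa=\beta xx_*$. Second, the proof applies the Fokker--Planck operator to the difference of two solutions. This is legitimate when the means in the drift are prescribed, whereas in the model they are computed from the solution. Third, \eqref{eq:old} gives no information for large times, and hence none on the final size of the epidemic.

Well-posedness results have later been obtained for related systems in which the kinetic variable is an opinion \cite{BZ,BBF} or a viral load \cite{BF}. There the variable ranges in a compact interval and the transmission rates are bounded. For contact models, the macroscopic equations are derived by a formal equilibrium closure and tested numerically \cite{DPTZ,FMZ,ZM,LMXZ}. We are not aware of a proof of this limit.

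In this paper we address these questions for the uncontrolled system of \cite{FMZ}. Throughout, the ratio $\lambda$ between drift and diffusion is larger than one (the calibration in \cite{FMZ} gives $\lambda=5$). All compartments are initially nonempty, and the data satisfy moment conditions, which include a negative moment when $\delta<1/3$. For all $\delta\in[-1,1]$ and all $\kappa$ of polynomial growth, Theorem \ref{thm:wp} gives a unique maximal mild solution and a stability estimate in a weighted $L^1$ norm. The solution is global if $\delta<0$ or $\delta=1$, provided that $\kappa$ is bounded or nondecreasing in $x$. A weight is necessary: for the nonlinear operator, \eqref{eq:old} fails with any constant independent of the data, even when $\kappa$ is constant.

Our main results concern $\kappa=\beta xx_*$ and $\delta=\pm1$, the setting of the macroscopic models. Theorem \ref{thm:unif} replaces the factor $e^{Ct}$, in a weighted norm, by a constant independent of time and of the relaxation time $\tau\le\tau_0$. Theorem \ref{thm:macro} proves the macroscopic limit on the whole time axis, up to an initial layer. The rate is $\tau$ if $\delta=1$ or $\lambda>2$. For $\delta=-1$ and $1<\lambda<2$ the fat tail slows down the convergence of the distributions, and $\lambda-1$ is the critical exponent.

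Two of our tools come from elsewhere. The use of Girsanov's theorem to estimate nonlinear diffusions in total variation is classical for McKean--Vlasov equations \cite{MV,HW}, and we combine it with a weighted Pinsker inequality in the spirit of \cite{BV}. The contraction estimate for the contact dynamics adapts the proof of Harris' theorem by Hairer and Mattingly \cite{HM}. The steps specific to the present model are the control of the means, the treatment of the unbounded incidence with few moments, and the proof that the epidemic becomes strictly subcritical within a time independent of $\tau$.

Section \ref{sec:model} recalls the model and proves its well-posedness. Section \ref{sec:unif} is devoted to uniform stability, and Section \ref{sec:macro} to the macroscopic limit.

\section{Kinetic epidemic models with unbounded contact function}\label{sec:model}

In this section we recall the system of \cite{FMZ} and solve its Cauchy problem. The tail parameter $\delta=\delta(\mathbf z)\in[-1,1]$ depends on a random vector $\mathbf z$. Different realizations do not interact, so we fix one and omit it from the notation.

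Let $f_J(x,t)$ be the density of agents with $x\in\Rp=(0,\infty)$ contacts in the compartment $J\in\Comp=\{S,E,I,R\}$. We set
\[
\rho_J=\int f_J\,dx,\qquad M_J=\int xf_J\,dx,\qquad m_J=M_J/\rho_J .
\]
The model reads
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
\partial_tf_S&=-Vf_S+\tfrac1\tau Q_{m_S}f_S,\\
\partial_tf_E&=Vf_S-\zeta f_E+\tfrac1\tau Q_{m_E}f_E,\\
\partial_tf_I&=\zeta f_E-\gamma f_I+\tfrac1\tau Q_{m_I}f_I,\\
\partial_tf_R&=\gamma f_I+\tfrac1\tau Q_{m_R}f_R,
\end{aligned}\right.
\qquad V(x,t)=\int\kappa(x,x_*)f_I(x_*,t)\,dx_*,
\end{equation}
with no-flux boundary conditions and $\zeta,\gamma,\tau>0$. The operator $Q_m$ is the formal adjoint of
\[
L_m\varphi=b_m\varphi'+\frac{\sigma^2}2x^{2-\alpha}\varphi'',\qquad
b_m(x)=-\frac\mu2x^{1-\alpha}\,\Phi\Big(\frac xm\Big),\qquad
\Phi(s)=\frac{s^\delta-1}\delta,\qquad \alpha=\frac{1+\delta}2,
\]
where $\Phi=\log$ if $\delta=0$. We always assume
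\[
\lambda=\mu/\sigma^2>1 .
\]
We use the weights and norms
\[
w_p(x)=(1+x)^p,\qquad \chi(x)=1+x^{(3\delta-1)/4},\qquad \|u\|_p=\int w_p|u|\,dx\quad(p\ge0).
\]
Thus $\|\cdot\|_0$ is the $L^1$ norm. The same notation is used for measures, and for vectors we sum over $J$. The contact function is Borel and satisfies, for some $a\ge0$,
\begin{equation}\label{eq:kappa}
0\le\kappa(x,x_*)\le\bar\kappa\,w_a(x)w_a(x_*).
\end{equation}
We put $k=\max\{1,a\}$. Condition \eqref{eq:kappa} covers all bounded contact functions and all products $\beta x^ax_*^a$.

For $\delta=\pm1$ the drift is affine and vanishes at $x=m$. The invariant probability density of the diffusion generated by $L_m$ is then
\begin{equation}\label{eq:G}
G_m(x)=\frac{(\lambda/m)^\lambda}{\Gamma(\lambda)}x^{\lambda-1}e^{-\lambda x/m}\quad(\delta=1),\qquad
G_m(x)=\frac{(\lambda m)^{\lambda+1}}{\Gamma(\lambda+1)}x^{-2-\lambda}e^{-\lambda m/x}\quad(\delta=-1).
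\end{equation}
It has mean $m$ and second moment $\Lambda m^2$, where $\Lambda=(1+\delta/\lambda)^\delta>1$.

\subsection{Contact dynamics with given coefficients}

We first regard the coefficients as given. Let $m=(m_J(t))_J$ be measurable with values in $[m_-,m_+]\subset\Rp$, and let $V(x,t)\ge0$ be Borel and locally bounded. Then \eqref{eq:model} is the forward equation of a single agent $(X_t,J_t)$, whose number of contacts obeys
\begin{equation}\label{eq:sde}
dX_t=\tau^{-1}b_{m_{J_t}(t)}(X_t)\,dt+\tau^{-1/2}\sigma X_t^{1-\alpha/2}\,dW_t ,
\end{equation}
and whose label jumps along $S\to E\to I\to R$ at the rates $V(X_t,t)$, $\zeta$, $\gamma$. Each jump occurs when the integrated rate reaches an independent exponential variable, which we call a clock. The coefficients are locally Lipschitz in $x$, so the process is uniquely defined as long as $X$ stays in $\Rp$. We refer to \cite{KS} for the standard facts of stochastic calculus used below.

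The following observation will be used several times.
\begin{itemize}
\item[(G)] While $X$ stays in a compact interval of $\Rp$, the variable $\int_1^Xx^{\alpha/2-1}dx$ is a multiple of a Brownian motion plus a bounded drift. By Girsanov's theorem, on a bounded time interval the law of the stopped path is equivalent to the law without drift. By the Cauchy--Schwarz inequality, an event of probability $\varpi$ for the latter has probability at least $c\varpi^2$ for the former. For given $\sigma$ and $\tau$, the constant $c>0$ depends only on the length of the time interval and on the bound for the drift.
\end{itemize}

In the next two propositions $p\ge0$ and $0\le t-s\le\Theta\tau$. The constants depend on $\Theta$, $p$, $a$, $\delta$, $\mu$, $\sigma$ and $m_\pm$, but not on $V$ or $\tau$.

\begin{proposition}\label{prop:mom}
The process started from $X_s=x$ never leaves $\Rp$, and
\begin{equation}\label{eq:mom}
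\E\sup_{s\le r\le t}w_p(X_r)\le Cw_p(x),\qquad \E\,\chi(X_t)^2\le C\chi(x)^2 .
\end{equation}
The first constant does not depend on $m_-$.
\end{proposition}

\begin{proof}
Since $b_m(x)=m^{1-\alpha}b_1(x/m)$ and $b_1$ is bounded above, we have
\begin{equation}\label{eq:bup}
b_m\le Cm^{1-\alpha}.
\end{equation}
Hence $L_mw_{2p}\le Cw_{2p}$ for $m\le m_+$. Next, let $q>0$ satisfy $\delta(1+q)<\lambda$. We compute
\[
L_mx^{-q}=\frac{\sigma^2q}2\,x^{-q-\alpha}\big[1+q+\lambda\Phi(x/m)\big].
\]
The bracket is negative near $x=0$, and its product with $x^{-\alpha}$ is bounded away from $x=0$. Both facts are uniform in $m\in[m_-,m_+]$, so $L_mx^{-q}\le Cx^{-q}$.

It follows that $e^{-C(r-s)/\tau}w_{2p}(X_r)$ and $e^{-C(r-s)/\tau}X_r^{-q}$ are nonnegative local supermartingales. Small values of $q$ are allowed because $\lambda>1$, so neither $0$ nor $\infty$ is reached. The maximal inequality gives $\Prob(\sup_rw_p(X_r)>n)\le Cw_p(x)^2/n^2$, and integration in $n$ gives the first bound. If $\delta\ge1/3$, the second bound follows from the first. If $\delta<1/3$, we take $q=(1-3\delta)/2$, for which $\delta(1+q)=\frac32\delta(1-\delta)<1$.
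\end{proof}

We denote by $P^{m,V}_{t,s}$ the linear operator that maps the law of $(X_s,J_s)$ to the law of $(X_t,J_t)$. By (G) it maps densities to densities. By \eqref{eq:mom} and the Cauchy--Schwarz inequality it is bounded for the norms $\|u\|_p$ and $\|\chi u\|_p$.

\begin{proposition}\label{prop:dep}
Let $(\tilde m,\tilde V)$ be a second set of coefficients as above, with $|V-\tilde V|(x,r)\le v(r)w_a(x)$. Then
\begin{align}
\|(P^{m,V}_{t,s}-P^{\tilde m,V}_{t,s})u\|_p&\le C\|\chi u\|_p\Big(\frac1\tau\int_s^t|m-\tilde m|^2dr\Big)^{1/2},\label{eq:depm}\\
\|(P^{m,V}_{t,s}-P^{m,\tilde V}_{t,s})u\|_p&\le C\|u\|_{p+a}\int_s^tv(r)\,dr.\label{eq:depV}
\end{align}
\end{proposition}

\begin{proof}
By linearity it is enough to start from a point $(x,J)$.

For \eqref{eq:depm}, the label is the same nonanticipating functional of the path and of the clocks in both dynamics. Since $1-\alpha+\delta=\alpha$, we have $|b_m-b_{\tilde m}|\le C|m-\tilde m|x^\alpha$. We apply Girsanov's theorem conditionally on the clocks, up to the exit from $[1/n,n]$, and let $n\to\infty$ using the lower semicontinuity of the relative entropy. For the two laws $\pi,\tilde\pi$ of $(X_t,J_t)$ this gives
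\[
\operatorname{Ent}(\pi|\tilde\pi)\le\frac C\tau\int_s^t|m-\tilde m|^2\,\E X_r^{3\alpha-2}\,dr\le\frac{C\chi(x)^2}\tau\int_s^t|m-\tilde m|^2dr,
\]
where we used $3\alpha-2=(3\delta-1)/2$ and \eqref{eq:mom}. Now write $|\pi-\tilde\pi|=(\sqrt\pi+\sqrt{\tilde\pi})|\sqrt\pi-\sqrt{\tilde\pi}|$ and recall that $\int(\sqrt\pi-\sqrt{\tilde\pi})^2\le\operatorname{Ent}(\pi|\tilde\pi)$. We obtain
\[
\|\pi-\tilde\pi\|_p^2\le2\big(\|\pi\|_{2p}+\|\tilde\pi\|_{2p}\big)\operatorname{Ent}(\pi|\tilde\pi)\le Cw_p(x)^2\operatorname{Ent}(\pi|\tilde\pi),
\]
which proves \eqref{eq:depm}.

For \eqref{eq:depV}, we drive the two agents by the same Brownian motion and by the same clocks for the last two jumps. We generate both infections by thinning a single Poisson random measure. The agents then coincide until the time $T$ at which only one of them is infected, and this occurs with intensity at most $v(r)w_a(X_r)$. By the strong Markov property and \eqref{eq:mom}, the distance between the two laws is at most
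\[
\E\big[w_p(X_t)+w_p(\tilde X_t);\,T\le t\big]\le C\,\E\big[w_p(X_T);\,T\le t\big]\le C\int_s^tv(r)\,\E w_{p+a}(X_r)\,dr .
\]
Another use of \eqref{eq:mom} concludes the proof.
\end{proof}

The $SS$ block of $P^{m,V}_{t,s}$ involves only one scalar function $m(t)$. We denote it by $U^{m,V}_{t,s}$, so that
\begin{equation}\label{eq:FK}
\int\varphi\,U^{m,V}_{t,s}u\,dx=\int u(x)\,\E\Big[\varphi(X_t)e^{-\int_s^tV(X_r,r)dr}\,\Big|\,X_s=x\Big]dx,
\end{equation}
where $X$ solves \eqref{eq:sde} with parameter $m(t)$. We write $U^m=U^{m,0}$. Both propositions apply to these operators.

\subsection{Existence and uniqueness of the solution}

We call $f^0$ \emph{admissible} if it is nonnegative, has total mass one, has positive mass in each compartment, and $\|f^0\|_k<\infty$. A \emph{(mild) solution} with datum $f^0$ is a family $f(t)\ge0$ such that $\|f(t)\|_k$ is locally bounded, the $\rho_J$ and $m_J$ are continuous and positive, and
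\[
f(t)=P^{m,V}_{t,0}f^0,
\]
where $m$ and $V$ are computed from $f$ itself. Set $F_E=Vf_S$, $F_I=\zeta f_E$, $F_R=\gamma f_I$ and $(\nu_E,\nu_I,\nu_R)=(\zeta,\gamma,0)$. Conditioning on the last jump gives $f_S(t)=U^{m_S,V}_{t,s}f_S(s)$ and, for $J\ne S$,
\begin{equation}\label{eq:duh}
f_J(t)=e^{-\nu_J(t-s)}U^{m_J}_{t,s}f_J(s)+\int_s^te^{-\nu_J(t-r)}U^{m_J}_{t,r}F_J(r)\,dr .
\end{equation}

Suppose that $\|f^0\|_p<\infty$, and let $0\le\varphi\in C^2([0,\infty))$ satisfy $|\varphi^{(j)}|\le Cw_{p-j}$ for $j\le2$. Then $\int\varphi f_J\,dx$ is absolutely continuous in time and satisfies the weak form of \eqref{eq:model}, with no boundary terms. To see this, apply It\^o's formula up to the exit from $[1/n,n]$. The term containing $V$ passes to the limit by monotone convergence, and the others by \eqref{eq:mom} and $|b_m|\le Cw_1$. The same is true for the system with given coefficients.

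\begin{remark}
A nonnegative classical solution of total mass one, whose moments are as in the definition, is a mild solution. Indeed, by the maximum principle on $[1/n,n]$, applied to $S,E,I,R$ in turn, it dominates the density of the agent killed on leaving that interval. Hence $f(t)\ge P^{m,V}_{t,0}f^0$, and both sides have mass one.
\end{remark}

When two solutions $f$ and $g$ are compared, a tilde marks the quantities computed from $g$.

\begin{theorem}[Existence, uniqueness and stability]\label{thm:wp}
Let $\lambda>1$, $\delta\in[-1,1]$, $\tau>0$, and assume \eqref{eq:kappa}. Let $g^0$ be admissible with $B=\|(\chi+w_a)g^0\|_k<\infty$.
\begin{enumerate}
\item[(i)] System \eqref{eq:model} has a unique maximal solution $g$ with datum $g^0$, defined on $[0,T^*)$ with $T^*>0$. If $T^*<\infty$, its means do not all remain in a compact subset of $\Rp$.
\item[(ii)] If $T<T^*$ and $f$ is any solution on $[0,T]$ with admissible datum $f^0$, then
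\[
\sup_{t\le T}\|f(t)-g(t)\|_k\le C\|f^0-g^0\|_k .
\]
The constant depends only on the parameters of the model, on $T$ and $B$, on upper and lower bounds for the means of $f$ and $g$, and on a lower bound for the masses of $g$.
\item[(iii)] If $\delta\in[-1,0)\cup\{1\}$ and $\kappa$ is bounded or nondecreasing in $x$, then $T^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (ii). Let $d(t)=\|f(t)-g(t)\|_k$. We have $|V-\tilde V|\le\bar\kappa\,d\,w_a$ and
\begin{equation}\label{eq:mdiff}
\tilde\rho_J|m_J-\tilde m_J|\le|M_J-\tilde M_J|+m_J|\rho_J-\tilde\rho_J|,
\end{equation}
so that $|m-\tilde m|\le Cd$. We decompose
\[
f(t)-g(t)=P^{m,V}_{t,0}(f^0-g^0)+(P^{m,V}_{t,0}-P^{\tilde m,V}_{t,0})g^0+(P^{\tilde m,V}_{t,0}-P^{\tilde m,\tilde V}_{t,0})g^0 .
\]
Propositions \ref{prop:mom} and \ref{prop:dep}, with $\Theta=T/\tau$, give $d(t)^2\le Cd(0)^2+C\int_0^td(r)^2dr$. Gronwall's inequality proves (ii), and with it uniqueness.

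We turn to (i). For $T\le\tau$, consider the pairs $(m,V)$ on $[0,T]$ such that $m_J$ is continuous with values in $[m_J^0/2,2m_J^0]$, and $V$ is Borel with $0\le V\le C_1w_a$. Here $m_J^0$ are the means of $g^0$, and $C_1$ is a bound for $\bar\kappa\|P^{m,V}_{t,0}g^0\|_k$, which by \eqref{eq:mom} can be chosen independently of $V$. These pairs form a complete space for the distance $\sup|m-\tilde m|+\sup|V-\tilde V|/w_a$. We map $(m,V)$ to the means and the infection rate of $P^{m,V}_{t,0}g^0$.

By the weak form with $\varphi=1$ and $\varphi=x$, the masses and first moments of $P^{m,V}_{t,0}g^0$ are Lipschitz in time, uniformly over the space. Hence the space is mapped into itself for small $T$. By Proposition \ref{prop:dep} and \eqref{eq:mdiff}, the map has Lipschitz constant $C\sqrt T$. Its fixed point is a solution. The time $T$ depends on the datum only through $B$, upper and lower bounds for the means, and a lower bound for the masses.

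In the rest of the proof all quantities refer to the maximal solution $g$. Suppose that $T^*<\infty$ and that the means are bounded above. The first bound in \eqref{eq:mom} gives
\begin{equation}\label{eq:cont}
\|g(t)\|_{k+a}\le C,\qquad V\le Cw_a\qquad\text{on }[0,T^*).
\end{equation}
Jensen's inequality in \eqref{eq:FK} then gives $\rho_S\ge c>0$, while $\rho_J(t)\ge\rho_J(0)e^{-\nu_Jt}$ for $J\neq S$. If the means are also bounded away from zero, then $\|\chi g(t)\|_k\le C$. The construction can then be restarted with a uniform time step, which contradicts maximality.

To prove (iii), suppose again that $T^*<\infty$. By \eqref{eq:bup}, $\int b_{m_J}g_J\,dx\le C(\rho_J+M_J)$. The exchange terms cancel in $\sum_JM_J$, so this sum is bounded on $[0,T^*)$, and so are $m_E,m_I,m_R$. Moreover,
\[
\dot m_S\le C(1+m_S)-\operatorname{Cov}(x,V),
\]
where the covariance is taken under $g_S/\rho_S$. If $\kappa$ is nondecreasing in $x$, it is nonnegative. If $\kappa$ is bounded, it is at least $-Cm_S$. Thus all means are bounded above, and \eqref{eq:cont} holds. Since $m_J\ge M_J$, it remains to bound each $M_J$ from below.

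If $\delta<0$, the drift $b_m=\frac\mu{2|\delta|}(m^{|\delta|}x^\alpha-x^{1-\alpha})$ is bounded on compact intervals, uniformly in $0<m\le m_+$. The jump rates are bounded there by \eqref{eq:cont}. Choose a compact interval of $\Rp$ on which $g^0_J$ has positive mass. By (G), an agent starting in it remains in a larger compact interval, with label $J$, up to any time $t<T^*$ with probability at least $c>0$. Hence $M_J$ is bounded below.

If $\delta=1$, then $\int b_{m_J}g_J\,dx=0$. Therefore $M_J(t)\ge M_J(0)e^{-\nu_Jt}$ for $J\ne S$, and $\dot M_S=-\int xVg_S\,dx$. This settles the case of bounded $\kappa$. For monotone $\kappa$, put $Y=M_S^{-1}\int xw_ag_S\,dx$, so that $\dot M_S\ge-CYM_S$. The function $\psi=xw_a-x$ satisfies $0\le\psi'\le Cxw_a$ and $\psi''\le Cw_a$. As $b_m\le\mu/2$, we get $L_m\psi\le Cxw_a$ for all $m>0$. Consequently
\[
\dot Y\le CY-\operatorname{Cov}(w_a,V)\le CY,
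\]
with the covariance now taken under $xg_S/M_S$. Thus $Y$ is bounded and $M_S$ is bounded below. In both cases we contradict (i).
\end{proof}

\begin{remark}
If the $m_J$ are prescribed and equal for the two solutions, the middle term in the decomposition of $f-g$ disappears. The proof of (ii) then works in the norm $\|\cdot\|_a$ and needs only $\|g^0\|_{2a}<\infty$. For $a=0$ it gives back \eqref{eq:old}.
\end{remark}

For the nonlinear system with bounded $\kappa$, the exponent $k=1$ in (ii) cannot be lowered.

\begin{proposition}\label{prop:counter}
Let $\delta=\pm1$ and $\kappa\equiv\beta>0$. There are global solutions $g$ and $f^n$, $n\ge2$, all with the same masses and with means equal to $1$ or $2$, such that
\[
\|f^n(0)-g(0)\|_p\to0\quad\text{for all }0\le p<1,\qquad \lim_{n\to\infty}\|f^n(t)-g(t)\|_0>0\quad\text{for all }t>0 .
\]
\end{proposition}

\begin{proof}
Let $\rho_J(t)$ solve the classical SEIR system with $\rho_J(0)=1/4$, and let $U_t$ be $U^m_{t,0}$ with $m\equiv2$. The density $\phi_n=(1-\frac1n)G_1+\frac1n\mathbf 1_{[n+1/2,\,n+3/2]}$ has mean $2$. Since $b_2$ is affine and vanishes at $2$, the density $U_t\phi_n$ has mean $2$ for all $t$. Hence $g_J=\rho_JG_1$ and $f^n_J=\rho_JU_t\phi_n$ are solutions, and $\|\phi_n-G_1\|_p\le Cn^{p-1}$. On the other hand, $\|f^n(t)-g(t)\|_0\to\|U_tG_1-G_1\|_0$. This limit is positive for $t>0$, because the mean of $U_tG_1$ increases strictly from $1$ towards $2$.
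\end{proof}

\section{Uniform stability of the kinetic epidemic model}\label{sec:unif}

The constant of Theorem \ref{thm:wp} may deteriorate as $T\to\infty$ or $\tau\to0$. In this section we remove both dependences in the case
\begin{equation}\label{eq:setting}
\kappa(x,x_*)=\beta xx_*\ \ (\beta>0),\qquad\delta\in\{-1,1\},\qquad\lambda>1,\qquad0<\tau\le1 .
\end{equation}
Now $V=h(t)x$ with $h=\beta M_I$, and we write $U^{m,h}$ for $U^{m,V}$. We fix an exponent
\begin{equation}\label{eq:eta}
\eta=1\ \text{ if $\delta=1$ or $\lambda>2$},\qquad \eta\in(0,\lambda-1)\ \text{ if $\delta=-1$ and $\lambda\le2$}.
\end{equation}
For $A>0$, let $\mathcal D_A$ be the set of admissible data such that
\[
\rho_J(0)\ge1/A,\quad M_J(0)\ge1/A\quad(J\in\Comp),\qquad\|f^0\|_{2+\eta}+\|\chi f^0\|_0\le A .
\]
For large $A$ this set contains the data $f_J^0=\rho_J(0)G_{m_J(0)}$. By Theorem \ref{thm:wp}, each datum in $\mathcal D_A$ generates a unique global solution. From now on, positive constants depend only on $A,\eta,\beta,\zeta,\gamma,\mu,\sigma$, and \emph{never on $t$ or $\tau$}. Propositions \ref{prop:mom} and \ref{prop:dep} will be used only with $\Theta=1$.

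\subsection{Evolution of the main moments}

Since $\int b_{m_J}f_J\,dx=0$, the weak form gives, with $N=\int x^2f_S\,dx$,
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot\rho_S&=-hM_S,&\dot\rho_E&=hM_S-\zeta\rho_E,&\dot\rho_I&=\zeta\rho_E-\gamma\rho_I,&\dot\rho_R&=\gamma\rho_I,\\
\dot M_S&=-hN,&\dot M_E&=hN-\zeta M_E,&\dot M_I&=\zeta M_E-\gamma M_I,&\dot M_R&=\gamma M_I .
\end{aligned}
\end{equation}
The uncontrolled \emph{macroscopic model} of \cite{FMZ} is \eqref{eq:ode} together with the closure
\begin{equation}\label{eq:closure}
N=\Lambda M_S^2/\rho_S .
\end{equation}
We always start it from the moments of a datum in $\mathcal D_A$. We also set $y=M_I/M_E$.

\begin{proposition}\label{prop:apriori}
For data in $\mathcal D_A$ the following properties hold on $[0,\infty)$.
\begin{enumerate}
\item[(a)] The functions $\rho_S$ and $m_S$ are nonincreasing, and $\int_0^\infty(M_E+M_I)\,dt\le C$. The quantities $\rho_S$, $\rho_R$, $N$, $y$ and all the $m_J$ lie in $[c,C]$.
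\item[(b)] $|\dot m_J|+|\dot\rho_J|/\rho_J\le C$ for all $J$, and $|\dot\rho_S|+|\dot m_S|\le Ch\le C$.
\item[(c)] $\|f_S\|_{2+\eta}+\|\chi f_S\|_2\le C$. For $J\ne S$, $\|\chi f_J\|_1\le C\rho_J$ and $\|\chi F_J\|_1\le C\|F_J\|_0\le C$.
\end{enumerate}
The macroscopic model has a global solution, which satisfies (a) and (b).
\end{proposition}

\begin{proof}
The sum $\sum_JM_J$ is conserved. Integrating the equations for $M_R$ and $M_I+M_R$, we get $\int_0^\infty(M_E+M_I)\,dt\le C$.

Let $\xi=N/M_S$. Then $\xi\ge m_S$, and $\dot m_S=-hm_S(\xi-m_S)\le0$. The weak form with $\varphi=x^2$ reads
\begin{equation}\label{eq:N}
\dot N=\frac{\mu_\delta}\tau\Big(\Lambda\frac{M_S^2}{\rho_S}-N\Big)-h\int x^3f_S\,dx,\qquad\mu_1=\frac\mu{m_S},\quad\mu_{-1}=\mu-\sigma^2>0 .
\end{equation}
Since $M_S\int x^3f_S\,dx\ge N^2$, it follows that $\dot\xi\le\tau^{-1}\mu_\delta(\Lambda m_S-\xi)$ almost everywhere. Hence
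\[
\xi\le\max\{\xi(0),\Lambda m_S(0)\}\le C .
\]
For the macroscopic model this bound is immediate, because $\xi=\Lambda m_S$. From $\dot M_S=-h\xi M_S$ and $\int_0^\infty h\,dt\le C$ we obtain $M_S\ge c$. Therefore $\rho_S$, $m_S$, $\xi$ and $N$ lie in $[c,C]$.

From \eqref{eq:ode} we also compute
\begin{gather*}
\dot m_E=\frac{hM_S}{\rho_E}(\xi-m_E),\qquad\dot m_I=\frac{\zeta\rho_E}{\rho_I}(m_E-m_I),\qquad\dot m_R=\frac{\gamma\rho_I}{\rho_R}(m_I-m_R),\\
\dot y=\zeta+(\zeta-\gamma)y-\beta Ny^2 .
\end{gather*}
The first three equations keep $m_E,m_I,m_R$ in $[c,C]$. The right-hand side of the last one is positive for small $y$ and negative for large $y$, so $y\in[c,C]$. As $\rho_R$ is nondecreasing, (a) follows. The quantities $h$, $\rho_E$ and $\rho_I$ are thus comparable, and (b) follows from the equations above. These bounds also make the macroscopic solution global.

For (c), let $m$ range in $[c,C]$. As $x\to\infty$, the ratio $L_mw_p/w_p$ tends to $-\mu p/(2m)$ if $\delta=1$, and to $\frac{\sigma^2}2p(p-1-\lambda)$ if $\delta=-1$. By \eqref{eq:eta}, both limits are negative for $1\le p\le2+\eta$. For $\delta=-1$ we also have $L_mx^{-1}=-\frac\mu2mx^{-2}+(\frac\mu2+\sigma^2)x^{-1}$. Hence $L_m\varphi\le C-c\varphi$ for $\varphi=w_p$ with $1\le p\le2+\eta$, and also for $\varphi=1/x$ when $\delta=-1$. For these functions and all $t\ge s$,
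\begin{equation}\label{eq:lyap}
\E[\varphi(X_t)\,|\,X_s=x]\le e^{-c(t-s)/\tau}\varphi(x)+C .
\end{equation}
For $p=1,2$, the weight $\chi w_p$ is comparable to $w_{p+1/2}$ if $\delta=1$, and to $w_p+1/x$ if $\delta=-1$. The bounds on $f_S$ follow from \eqref{eq:FK} and \eqref{eq:lyap}. In the same way, $\|\chi U^m_{t,s}u\|_1\le C\|\chi u\|_1$ for all $t\ge s$. Now
\[
\|\chi F_E\|_1\le h\|\chi f_S\|_2\le ChM_S=C\|F_E\|_0 .
\]
Comparing \eqref{eq:duh} for $s=0$ with its integral in $x$, we get $\|\chi f_E\|_1\le C\rho_E$. This is the required bound on $F_I$, and the argument is repeated for $I$ and $R$.
\end{proof}

\subsection{Relaxation to the local equilibrium}

We next study the contact dynamics over one relaxation time. In the following statement $m(t)$ takes values in the interval of Proposition \ref{prop:apriori}(a), $h,\tilde h\ge0$ are continuous, $H=\int_s^th\,dr$ and $\tilde H=\int_s^t\tilde h\,dr$.

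\begin{proposition}\label{prop:step}
For each $p\in\{1,2\}$ there are $\theta\in(0,1)$ and a norm $\|\cdot\|_*$ equivalent to $\|\cdot\|_p$, both independent of $m$, $h$, $s$ and $\tau$, such that for $t=s+\tau$
\begin{equation}\label{eq:harris}
\|U^{m,h}_{t,s}u\|_*\le(\theta+CH)\|u\|_*+C\Big|\int u\,dx\Big| .
\end{equation}
Moreover, for $0\le t-s\le\tau$,
\begin{align}
\|(U^{m,h}_{t,s}-U^m_{t,s})u\|_2&\le CH^\eta\|u\|_{2+\eta},\label{eq:kill}\\
\|(U^{m,h}_{t,s}-U^{m,\tilde h}_{t,s})u\|_2&\le C(H+\tilde H)^\eta\,\sup_{[s,t]}|\log(h/\tilde h)|\;\|u\|_{2+\eta}\qquad\text{if }h,\tilde h>0.\label{eq:killlog}
\end{align}
\end{proposition}

\begin{proof}
For \eqref{eq:harris} we follow the scheme of \cite{HM}. After rescaling time we may take $s=0$ and $\tau=1$. By \eqref{eq:lyap}, $\E w_p(X_1)\le\theta_0w_p(x)+C_0$ with $\theta_0<1$. For two starting points $x,x'$ put $\Sigma=w_p(x)+w_p(x')$, and let $\Sigma_0=4C_0/(1-\theta_0)$.

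We claim that, if $\Sigma\le\Sigma_0$, two independent copies of $X$ started from $x$ and $x'$ meet before time $1$ with probability at least some $\varpi>0$. Indeed, $b_m(x)\ge c-Cx$ gives $\E X_{1/2}\ge c$, while $\E X_{1/2}^2\le C$ by \eqref{eq:mom}. By the Paley--Zygmund and Chebyshev inequalities, both copies lie at time $1/2$ in a fixed compact interval $K\subset\Rp$ with probability bounded below. Given this, (G) bounds from below the probability that at time $1$ the lower copy is above $K$ and the upper one is below $K$. The claim follows from the continuity of the paths. Letting the copies coincide after they meet, we see that the transition kernels satisfy $\|U^m(x,\cdot)-U^m(x',\cdot)\|_0\le2-2\varpi$.

Define $\|u\|_*=\int(1+\epsilon w_p)|u|\,dx$ with $\epsilon=\varpi/(2C_0)$, and let
\[
\Delta=\|U^{m,h}(x,\cdot)-U^{m,h}(x',\cdot)\|_* .
\]
If $\Sigma\ge\Sigma_0$, we use $0\le U^{m,h}\le U^m$ and obtain
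\[
\Delta\le2+\epsilon(\theta_0\Sigma+2C_0)\le2+\epsilon\,\frac{1+\theta_0}2\,\Sigma\le\theta_1(2+\epsilon\Sigma),\qquad\theta_1=\frac{2+\epsilon(1+\theta_0)\Sigma_0/2}{2+\epsilon\Sigma_0}<1 .
\]
If $\Sigma\le\Sigma_0$, the exponential in \eqref{eq:FK} changes each kernel by at most $CH\,\E\sup_rw_{p+1}(X_r)\le CH$. Hence
\[
\Delta\le2-2\varpi+\epsilon(\theta_0\Sigma+2C_0)+CH\le\max\{1-\varpi/2,\theta_0\}(2+\epsilon\Sigma)+CH .
\]
In both cases $\Delta\le(\theta+CH)(2+\epsilon\Sigma)$ with $\theta<1$. If $\int u=0$, we integrate this inequality against $u_+(x)u_-(x')/\int u_+$ and obtain \eqref{eq:harris}. For general $u$ we apply that case to $u-(\int u)\mathbf 1_{[1,2]}$, and use $H|\int u|\le H\|u\|_*$.

For the other two bounds, let $\Xi=\int_s^thX_r\,dr$ and $\tilde\Xi=\int_s^t\tilde hX_r\,dr$. We have $1-e^{-\Xi}\le\Xi^\eta$. The derivative of $e^{-\Xi}$ with respect to $\log\Xi$ has modulus $\Xi e^{-\Xi}\le\Xi^\eta$, so that
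\[
|e^{-\Xi}-e^{-\tilde\Xi}|\le(\Xi+\tilde\Xi)^\eta\,|\log(\Xi/\tilde\Xi)| .
\]
Finally, $\Xi\le H\sup_rX_r$, $\tilde\Xi\le\tilde H\sup_rX_r$ and $|\log(\Xi/\tilde\Xi)|\le\sup|\log(h/\tilde h)|$. We insert these bounds in \eqref{eq:FK} and apply \eqref{eq:mom} with exponent $2+\eta$.
\end{proof}

Estimate \eqref{eq:killlog} costs only $\eta$ additional moments, whereas \eqref{eq:depV} would cost a full one. This is what allows us to treat equilibria with infinite third moment.

We measure the distance from the local equilibrium by
\[
e_S=\|f_S-\rho_SG_{m_S}\|_2,\qquad e_J=\|f_J-\rho_JG_{m_J}\|_1\quad(J\ne S).
\]

\begin{proposition}\label{prop:relax}
For data in $\mathcal D_A$ and all $J\in\Comp$, $t\ge0$,
\begin{equation}\label{eq:relax}
e_J(t)\le Ce^{-ct/\tau}e_J(0)+C\tau^\eta .
\end{equation}
If $\eta=1$, then in addition $\int_0^\infty e_S\,dt\le C\tau$.
\end{proposition}

\begin{proof}
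For $m\in[c,C]$, formula \eqref{eq:G} gives $\|G_m\|_{2+\eta}+\|\chi G_m\|_2\le C$ and $|\partial_mG_m|\le C(1+x^\delta)G_m$. In particular, $m\mapsto G_m$ is Lipschitz for $\|\cdot\|_2$.

The function $u=f_S-\rho_SG_{m_S}$ has zero mass and is bounded in $\|\cdot\|_2$. For $0\le t-s\le\tau$,
\[
u(t)=U^{m_S,h}_{t,s}u(s)+\big[\rho_S(s)U^{m_S,h}_{t,s}G_{m_S(s)}-\rho_S(t)G_{m_S(t)}\big].
\]
By Proposition \ref{prop:apriori}(b), $\rho_S$ and $m_S$ vary by at most $CH$ on $[s,t]$, and $H\le C\tau$. In the bracket we first replace $h$ by $0$, at the cost $CH^\eta$ by \eqref{eq:kill}. We then replace $m_S(\cdot)$ by the constant $m_S(s)$, at the cost $CH$ by \eqref{eq:depm}. The resulting operator leaves $G_{m_S(s)}$ invariant. Hence the norm $\|\cdot\|_2$ of the bracket is at most $CH^\eta$.

Put $H_j=\int_{j\tau}^{(j+1)\tau}h\,dr$. By \eqref{eq:harris} and the boundedness of $u$,
\[
\|u((j+1)\tau)\|_*\le\theta\|u(j\tau)\|_*+CH_j^\eta .
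\]
We iterate, and use \eqref{eq:mom} on the last incomplete step. This gives
\[
e_S(t)\le C\theta^ne_S(0)+C\sum_{j=0}^n\theta^{n-j}H_j^\eta\qquad\text{for }n\tau\le t\le(n+1)\tau .
\]
Since $H_j\le C\tau$ and $\sum_jH_j\le C$, both claims on $e_S$ follow.

For $J\ne S$, let $u=f_J-\rho_JG_{m_J}$. We freeze $m_J$ in \eqref{eq:duh} in the same way, and use $|\dot m_J|+|\dot\rho_J|+\|F_J\|_1\le C$. We find
\[
\|u(t)-e^{-\nu_J(t-s)}U^{m_J}_{t,s}u(s)\|_1\le C\tau\qquad(0\le t-s\le\tau).
\]
Iterating \eqref{eq:harris} with $p=1$ and $h=0$ yields \eqref{eq:relax}.
\end{proof}

\subsection{Extinction of the epidemic and stability}

The infection grows or decays according to the sign of $\beta N-\gamma$, and $N$ need not be monotone. By Proposition \ref{prop:relax}, however, $N$ is close to a monotone function. This prevents the system from lingering at the epidemic threshold.

\begin{proposition}\label{prop:decay}
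There are $\omega>0$ and $\tau_0\in(0,1]$, with $\tau_0=1$ if $\eta=1$, such that for data in $\mathcal D_A$ and $\tau\le\tau_0$
\[
\rho_E(t)+\rho_I(t)+h(t)\le Ce^{-\omega t}\qquad(t\ge0).
\]
The same bound holds for the macroscopic model.
\end{proposition}

\begin{proof}
Let $Z=M_E+M_I$ and $q=\beta\Lambda\rho_Sm_S^2$. By Proposition \ref{prop:apriori}, $q$ is nonincreasing and
\[
\dot Z=(\beta N-\gamma)M_I,\qquad c_0Z\le M_I\le Z,\qquad\int_0^\infty Z\,dt\le C_1 .
\]
Moreover $|\beta N-q|\le\beta e_S$, and Proposition \ref{prop:relax} gives
\[
\beta\int_s^te_S\,dr\le C_2+\iota\,(t-s),
\]
where $\iota=0$ if $\eta=1$ and $\iota=C\tau^\eta$ otherwise. Choose $\varepsilon>0$ such that $A^{-1}e^{-2-C_2}>C_1\varepsilon$. Then choose $\tau_0$ such that $\iota\le c_0\varepsilon/2$ for $\tau\le\tau_0$.

Suppose that $q(1/\varepsilon)\ge\gamma-\varepsilon$. By monotonicity, $\dot Z\ge-(\varepsilon+\beta e_S)Z$ on $[0,1/\varepsilon]$. On this interval we then have $Z\ge A^{-1}e^{-2-C_2}$, which contradicts $\int_0^\infty Z\,dt\le C_1$. Therefore $q<\gamma-\varepsilon$ for all $t\ge1/\varepsilon$, and for these times
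\[
\dot Z\le(-c_0\varepsilon+\beta e_S)Z .
\]
This gives $Z\le Ce^{-\omega t}$ with $\omega=c_0\varepsilon/2$. The claim follows because the means are bounded below. For the macroscopic model the same proof applies with $e_S=0$.
\end{proof}

\begin{proposition}\label{prop:compare}
Consider two solutions of \eqref{eq:ode}, each coming either from the macroscopic model or from a kinetic solution with datum in $\mathcal D_A$ and $\tau\le\tau_0$. Let
\[
\Delta(t)=\sum_{J\in\Comp}\big(|\rho_J-\tilde\rho_J|+|M_J-\tilde M_J|\big)(t).
\]
Then
\begin{align}
|\log(h/\tilde h)|(t)&\le C\Delta(0)+C\int_0^t|N-\tilde N|\,dr,\label{eq:logh}\\
\Delta(t)&\le C\Delta(0)+C\int_0^te^{-\omega r}|N-\tilde N|\,dr.\label{eq:Delta}
\end{align}
\end{proposition}

\begin{proof}
We use the classical fact that cooperative linear systems do not expand logarithmic distances. The functions $l_E=\log(M_E/\tilde M_E)$ and $l_I=\log(M_I/\tilde M_I)$ solve
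\[
\dot l_E=\beta y(N-\tilde N)+\beta\tilde N\tilde y\,(e^{l_I-l_E}-1),\qquad\dot l_I=\frac\zeta{\tilde y}\,(e^{l_E-l_I}-1).
\]
The terms with exponentials move each of $l_E$, $l_I$ towards the other. Hence $\frac d{dt}\max\{|l_E|,|l_I|\}\le C|N-\tilde N|$ almost everywhere, which gives \eqref{eq:logh}.

Let $\Pi(t)=\Delta(0)+\int_0^te^{-\omega r}|N-\tilde N|\,dr$. By Proposition \ref{prop:decay}, $|h-\tilde h|\le Ce^{-\omega t}|\log(h/\tilde h)|$. From \eqref{eq:logh} and Fubini's theorem we get $\int_0^t|h-\tilde h|\,dr\le C\Pi(t)$. This implies, in turn,
\[
\int_0^t|hN-\tilde h\tilde N|\,dr\le C\Pi(t),\qquad|M_S-\tilde M_S|(t)\le C\Pi(t),\qquad\int_0^t|hM_S-\tilde h\tilde M_S|\,dr\le C\Pi(t).
\]
Apart from the terms $hN$ and $hM_S$, system \eqref{eq:ode} is linear, and its linear part does not expand the $\ell^1$ norm. This proves \eqref{eq:Delta}.
\end{proof}

We can now prove our main result. Since the incidence involves one more moment of $f_S$, we use the norm
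\[
\tn f=\|f_S\|_2+\|f_E\|_1+\|f_I\|_1+\|f_R\|_1 .
\]

\begin{theorem}[Uniform stability]\label{thm:unif}
Assume \eqref{eq:setting} and \eqref{eq:eta}, and let $A>0$. There are $C>0$ and $\tau_0\in(0,1]$, depending only on $A,\eta,\beta,\zeta,\gamma,\mu,\sigma$, such that for every $\tau\le\tau_0$ the solutions of \eqref{eq:model} with data $f^0,g^0\in\mathcal D_A$ satisfy
\[
\sup_{t\ge0}\tn{f(t)-g(t)}\le C\,\tn{f^0-g^0}.
\]
If $\delta=1$ or $\lambda>2$, one can take $\tau_0=1$.
\end{theorem}

\begin{proof}
Let $\omega$ and $\tau_0$ be as in Proposition \ref{prop:decay}. We treat the susceptible agents first. Put $d_0=\tn{f^0-g^0}$, $u=f_S-g_S$ and
\[
D(t)=\sup_{r\le t}\|u(r)\|_2,\qquad\Psi(t)=d_0+\int_0^te^{-\eta\omega r}D(r)\,dr .
\]
We have $|N-\tilde N|\le D$ and $\Delta(0)\le d_0$. Proposition \ref{prop:compare} and \eqref{eq:mdiff} therefore give
\begin{equation}\label{eq:Psi}
\Delta(t)+|m_S-\tilde m_S|(t)+e^{-\eta\omega t}|\log(h/\tilde h)|(t)\le C\Psi(t).
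\end{equation}
For $0\le t-s\le\tau$ we write
\[
u(t)=U^{m_S,h}_{t,s}u(s)+(U^{m_S,h}_{t,s}-U^{\tilde m_S,h}_{t,s})g_S(s)+(U^{\tilde m_S,h}_{t,s}-U^{\tilde m_S,\tilde h}_{t,s})g_S(s).
\]
By \eqref{eq:depm}, Proposition \ref{prop:apriori}(c) and \eqref{eq:Psi}, the second term has norm $\|\cdot\|_2$ at most $C\Psi(t)$. Here the factor $1/\tau$ in \eqref{eq:depm} is compensated by the length of the interval. The third term obeys the same bound by \eqref{eq:killlog} and \eqref{eq:Psi}, because $(H+\tilde H)^\eta\le Ce^{-\eta\omega t}$. The first term is always at most $C\|u(s)\|_2$. When $t=s+\tau$ we estimate it by \eqref{eq:harris}, noting that
\[
\Big|\int u(s)\,dx\Big|\le\Delta(s)\le C\Psi(t),\qquad H\|u(s)\|_*\le C\int_s^te^{-\omega r}D(r)\,dr\le C\Psi(t).
\]
Altogether,
\[
\|u(s+\tau)\|_*\le\theta\|u(s)\|_*+C\Psi(s+\tau).
\]
Since $\theta<1$ and $\Psi$ is nondecreasing, iteration gives $D(t)\le C\Psi(t)$ for all $t$. Hence $\dot\Psi\le Ce^{-\eta\omega t}\Psi$. The coefficient is integrable on $[0,\infty)$, so
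\begin{equation}\label{eq:Sdone}
\sup_{t\ge0}\big(D(t)+\Delta(t)\big)\le Cd_0 .
\end{equation}

We now take $J=E,I,R$ in this order, and assume that $\sup_t\|F_J-\tilde F_J\|_1\le Cd_0$. For $J=E$ this holds by \eqref{eq:Sdone}, since $\|F_E-\tilde F_E\|_1\le hD+|h-\tilde h|\,\|g_S\|_2$. Let $u=f_J-g_J$ and $0\le t-s\le\tau$. We subtract the two formulas \eqref{eq:duh}, and use \eqref{eq:depm} and Proposition \ref{prop:apriori}(c). This gives
\[
\|u(t)-e^{-\nu_J(t-s)}U^{m_J}_{t,s}u(s)\|_1\le Cd_0+C\sup_{[s,t]}|m_J-\tilde m_J|\Big(e^{-\nu_J(t-s)}\tilde\rho_J(s)+\int_s^te^{-\nu_J(t-r)}\|\tilde F_J\|_0\,dr\Big).
\]
The last factor equals $\tilde\rho_J(t)$. By Proposition \ref{prop:apriori}(b), it is at most $C\tilde\rho_J(r)$ for every $r\in[s,t]$. By \eqref{eq:mdiff} and \eqref{eq:Sdone}, the right-hand side is thus at most $Cd_0$, even though $\tilde\rho_J$ may tend to zero. We also have $|\int u(s)\,dx|\le Cd_0$. Now \eqref{eq:harris}, with $p=1$ and $h=0$, gives $\|u(s+\tau)\|_*\le\theta\|u(s)\|_*+Cd_0$. Hence $\sup_t\|f_J-g_J\|_1\le Cd_0$, which is also the assumption needed for the next compartment.
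\end{proof}

In particular, the final size $\lim_{t\to\infty}\rho_R(t)$ is a Lipschitz function on $\mathcal D_A$, uniformly in $\tau\le\tau_0$.

\section{Convergence to the macroscopic model}\label{sec:macro}

The estimates of Section \ref{sec:unif} also measure the error of the closure \eqref{eq:closure}. Given $f^0\in\mathcal D_A$, let $(\bar\rho_J,\bar M_J)$ solve \eqref{eq:ode}--\eqref{eq:closure} with the same initial masses and first moments. We set $\bar m_J=\bar M_J/\bar\rho_J$ and $\bar f_J=\bar\rho_JG_{\bar m_J}$.

\begin{theorem}[Macroscopic limit]\label{thm:macro}
Assume \eqref{eq:setting} and \eqref{eq:eta}, and let $f^0\in\mathcal D_A$. For all $t\ge0$ and $\tau\in(0,1]$,
\begin{align}
\sum_{J\in\Comp}\big(|\rho_J-\bar\rho_J|+|m_J-\bar m_J|\big)(t)&\le C\tau^\eta,\label{eq:macro1}\\
\tn{f(t)-\bar f(t)}&\le C\tau^\eta+Ce^{-ct/\tau}\,\tn{f^0-\bar f(0)}.\label{eq:macro2}
\end{align}
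If $\delta=-1$ and $1<\lambda<2$, then for all sufficiently small $\tau$
\begin{equation}\label{eq:lower}
\int_1^2\|f_S-\bar f_S\|_2\,dt\ge c\,\tau^{\lambda-1},
\end{equation}
so that \eqref{eq:macro2} fails with any exponent larger than $\lambda-1$.
\end{theorem}

\begin{proof}
The left-hand sides of \eqref{eq:macro1} and \eqref{eq:macro2} are bounded, so we may assume $\tau\le\tau_0$. We apply Proposition \ref{prop:compare} to the kinetic and the macroscopic solution. Here $\Delta(0)=0$ and $|N-\bar N|\le e_S+C\Delta$. By \eqref{eq:relax} and \eqref{eq:Delta},
\[
\Delta(t)\le C\tau^\eta+C\int_0^te^{-\omega r}\Delta(r)\,dr,
\]
and therefore $\Delta\le C\tau^\eta$ on $[0,\infty)$. By \eqref{eq:mdiff} and the Lipschitz continuity of $G_m$, we have $\|\rho_JG_{m_J}-\bar f_J\|_2\le C\Delta$. Together with \eqref{eq:relax}, this proves \eqref{eq:macro2}.

The bound on $\Delta$ also controls all the terms in \eqref{eq:macro1}, except for the means of $E$ and $I$, whose masses tend to zero. For these we use the equations
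\[
\frac d{dt}\log y=\frac\zeta y+\zeta-\gamma-\beta Ny,\qquad
\frac d{dt}\frac1{m_E}=\beta y\Big(M_S-\frac N{m_E}\Big),\qquad
\frac d{dt}\frac1{m_I}=\frac\zeta y\Big(\frac1{m_E}-\frac1{m_I}\Big),
\]
which hold for both solutions. This system is triangular in the unknowns $\log y$, $1/m_E$ and $1/m_I$. By Proposition \ref{prop:apriori}(a), each right-hand side is Lipschitz, and its derivative with respect to its own unknown is at most $-c'<0$. The differences of the three unknowns vanish at $t=0$. They are therefore bounded, one after the other, by
\[
C\int_0^te^{-c'(t-r)}\big(\tau^\eta+e^{-cr/\tau}\big)\,dr\le C\tau^\eta .
\]
This completes the proof of \eqref{eq:macro1}.

Finally, let $\delta=-1$ and $\lambda<2$, and denote by $\mathcal E$ the integral in \eqref{eq:lower}. The expression $\Lambda M_S^2/\rho_S-N$ vanishes for $\bar f_S$, so for $f_S$ its modulus is at most $C\|f_S-\bar f_S\|_2$. Moreover, $h\ge\beta M_I(0)e^{-2\gamma}$ on $[1,2]$. Integrating \eqref{eq:N} over this interval, we find
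\[
\int_1^2\!\!\int x^3f_S\,dx\,dt\le C(1+\mathcal E/\tau).
\]
Since $\bar f_S\ge cx^{-2-\lambda}$ for $x\ge1$, we conclude that
\[
c\,\tau^{\lambda-1}\le\int_1^2\!\!\int_{1/\tau}^\infty x^2\bar f_S\,dx\,dt\le\mathcal E+\tau\int_1^2\!\!\int x^3f_S\,dx\,dt\le C(\mathcal E+\tau).
\]
As $\lambda-1<1$, this gives \eqref{eq:lower} for small $\tau$.
\end{proof}

\begin{remark}
For $\delta=-1$, the condition $\lambda>1$ is exactly the one under which $G_m$ has a finite second moment. Theorem \ref{thm:macro} thus covers the whole range in which the inverse Gamma closure is defined.
\end{remark}

\begin{remark}
Let $\delta(\mathbf z)\in\{-1,1\}$ be random, as in the Bernoulli model of \cite{FMZ}, and let the datum belong to $\mathcal D_A$ for every $\mathbf z$. The constants above then depend on $\mathbf z$ only through the two values of $\delta$. Hence \eqref{eq:macro1}, with the smaller of the two exponents $\eta$, also bounds the error in the expectations and variances of $\rho_J$ and $m_J$ with respect to $\mathbf z$, for all times.
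\end{remark}

\section*{Conclusion}

We have studied the kinetic SEIR model with mean-dependent contact dynamics, for $\lambda>1$ and under moment conditions on data with nonempty compartments. The model is locally well posed for every tail parameter and every contact function of polynomial growth. For the product contact function and $\delta=\pm1$, it is stable uniformly in time and in $\tau\le\tau_0$, and its masses and means are approximated by the macroscopic model on the whole time axis.

Some questions remain open. We have not proved global existence for $0\le\delta<1$, where our estimates do not prevent a mean from reaching zero in finite time. For $\delta=-1$ and $\lambda\le2$, uniform stability is proved only for small $\tau$. The case $\lambda\le1$ and the controlled system of \cite{FMZ} are not treated here.

\end{document}
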